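# Sharp Thresholds for the Likelihood-Ratio Radius of Cross-learning in Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning trains one policy for each of $N$ tasks while keeping all of them within a radius $\epsilon$ of a central policy. Its guarantees in reinforcement learning stop at stationarity and do not say how large the radius should be. We measure the radius by the log-likelihood ratio to the central policy, and we determine the radius needed to match a global benchmark. The benchmark is the best average value of policies of radius $\epsilon_0$ whose state occupancies differ across tasks by a factor of at most $e^\Delta$.

(i) In finite models, a linear program matches the benchmark once $\epsilon\ge\epsilon_0+\Delta$. For $\epsilon_0\le\epsilon<\epsilon_0+\Delta$, it is NP-hard in episodic models to distinguish a benchmark near one from an attainable value near zero.

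(ii) If all policies obey the occupancy bound, then on general state and action spaces every stationary point matches the benchmark once $\epsilon\ge\epsilon_0+2\Delta$. Below this radius there can be inferior local maxima.

(iii) In episodic tasks with resets, $S$ states per step and $A$ actions, any $\epsilon>\epsilon_0+\Delta$ allows expected accuracy $\alpha$ with $\widetilde O(S(1+A/N)/\alpha^2)$ rollouts per task, for fixed horizon, radii and $\Delta$. For $\epsilon_0=0$ and $N\gtrsim\log A$, any $\epsilon<\Delta$ requires order $A/\sqrt N$ rollouts per task in the worst case.

The benchmark covers the Gaussian kernel policies of the original formulation, subject to the occupancy bound. The policies we return are not Gaussian.

## I. Introduction

Agents that face related reinforcement learning (RL) tasks can train separately, or they can train a single consensus policy. The first choice shares no data, and the second leaves no room for differences between tasks. Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] proposed *cross-learning*, in which each task has its own policy, constrained to a ball around a learned central policy. Distral [2] uses a relative entropy penalty for the same purpose. The analysis in [1] concerns approximate stationary points, while its experiments show a positive radius outperforming consensus. Later work proves that a suitable radius helps in Gaussian mean estimation [3]. For RL, these works leave open how large the radius should be and what it buys.

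The difficulty is already present under consensus. Finding the best policy shared by several Markov decision processes is NP-hard [4], and related memoryless problems are hard to approximate [5]. Zeng et al. [6] trace the failure of policy gradient to ratios of state occupancies that vary across tasks, and they prove global convergence when these ratios coincide. With heterogeneous dynamics, federated methods reach stationary points or carry an error that grows with the heterogeneity [7], [8]. Recent personalized methods rely on shared dynamics [9] or a shared representation [10].

In this work we treat the radius as a resource, in the manner of bicriteria bounds for routing [11]. Policies have radius $\epsilon$ if each is at most $e^\epsilon$ times a central policy. They have *spread* $\Delta$ if their state occupancies agree across tasks up to a factor $e^\Delta$. We ask which radius suffices to match the best policies of radius $\epsilon_0$ and spread $\Delta$. For $\epsilon_0=0$ these are consensus policies. The answers are exact.

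| Goal | Setting | Sufficient radius | Below this radius |
|---|---|---|---|
| Polynomial time | Finite models | $\epsilon_0+\Delta$ | NP-hard |
| No inferior stationary point | All policies have spread at most $\Delta$ | $\epsilon_0+2\Delta$ | Inferior local maxima can exist |
| Linear speedup in the cost of searching over actions | Episodic tasks with resets | $\epsilon_0+\Delta$ | Speedup at most $\sqrt N$ (for $\epsilon_0=0$, $N\gtrsim\log A$) |

Thus the heterogeneity of the dynamics can be paid for entirely in radius, with no loss of value. Given $\Delta$, the price does not depend on the rewards or on the numbers of tasks, states and actions. The condition of [6] corresponds to the case in which the price is zero.

Two limitations should be stated at the outset. First, we optimize over general action distributions in a likelihood-ratio ball, whereas [1] optimizes Gaussian means in a ball of a reproducing kernel Hilbert space (RKHS). Some change of this kind is unavoidable for a result on stationary points. With a fixed covariance, a single task with one state and a two-peaked reward already has an inferior local maximum at every radius. Second, our guarantees concern the task policies, and not the central policy used alone.

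Section II gives the formulation and relates it to [1]. Section III studies stationary points, and Section IV studies computation. Section V presents a learning algorithm, whose sample complexity is analyzed in Section VI. Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Multi-task Reinforcement Learning

The $N$ tasks share standard Borel spaces $\mathcal S$ and $\mathcal A$ of states and actions. Task $i$ has an initial law $p_i^0$, a transition kernel $P_i$ and a reward $r_i\ge0$. We consider two models.

- In the *episodic* model, $\mathcal S$ is the disjoint union of $H$ layers, visited in order, and the discount is $\gamma=1$.
- In the *discounted* model, $\gamma<1$ and we set $H=1/(1-\gamma)$.

Rewards are scaled so that the return from any state lies in $[0,1]$.

A policy $\pi(da|s)$ is a Markov kernel. We write $U_i(\pi)$ for its expected return in task $i$ and $Q_i^\pi$ for its Q-function. Its occupancy $\rho_i^\pi$ is the expected discounted number of visits to each set of states, a measure of mass $H$. With $\langle\pi,Q\rangle_s=\int Q(s,a)\,\pi(da|s)$, the performance difference identity [12] reads

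$$U_i(\pi^\star)-U_i(\pi)=\int\langle\pi^\star-\pi,Q_i^\pi\rangle_s\,\rho_i^{\pi^\star}(ds).\tag{1}$$

A *family* $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ assigns one policy to each task. Its value is $J(\boldsymbol\pi)=\frac1N\sum_iU_i(\pi_i)$.

### B. Cross-learning

**Definition 1.** The set $\mathcal C_\epsilon$ consists of the families for which some central policy $g$ satisfies

$$\pi_i(\cdot|s)\le e^\epsilon g(\cdot|s)\qquad\text{for all }i\text{ and }s.\tag{2}$$

The set $\mathcal C_\epsilon$ is convex, and its constraint acts separately at each state. It imposes consensus for $\epsilon=0$ and is vacuous for $\epsilon\ge\log N$. For finite action sets, the smallest admissible radius at $s$ is $\log\sum_a\max_i\pi_i(a|s)$, the maximal leakage [13] from the task to the action.

**Definition 2.** A family has *spread at most* $\Delta$ if $\rho_i^{\pi_i}\le e^\Delta\rho_j^{\pi_j}$ for all $i,j$. The benchmark is

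$$J^\star(\epsilon_0,\Delta)=\sup\{J(\boldsymbol\pi):\ \boldsymbol\pi\in\mathcal C_{\epsilon_0}\text{ has spread at most }\Delta\}.\tag{3}$$

For example, suppose that episodic tasks share their initial law and satisfy $P_i\le e^\tau P_j$ for all $i,j$. By induction on the layers, every consensus policy has spread at most $(H-1)\tau$. Then $J^\star(0,(H-1)\tau)$ is the global consensus optimum. One of our results uses a stronger condition.

**Assumption 1.** We have $N\ge2$, and every family has spread at most $\Delta$.

Under Assumption 1, the benchmark is the global optimum over $\mathcal C_{\epsilon_0}$. The assumption does not require similar dynamics. Suppose that discounted tasks share an initial law $p^0$ and that $P_i(\cdot|s,a)\le b\,p^0$. Then $p^0\le\rho_i^\pi\le(1+\gamma bH)p^0$, so Assumption 1 holds with $\Delta=\log(1+\gamma bH)$.

The feasible policies of [1] have bounded radius in our sense.

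**Proposition 1.** *Let $\pi_i(\cdot|s)=\mathcal N(h_i(s),\Sigma)$. Suppose that $\|h_i-h_0\|\le r$ in a vector-valued RKHS whose coordinates have a kernel with $\kappa(s,s)\le1$. Then $\boldsymbol\pi\in\mathcal C_{\epsilon_0}$ with $\epsilon_0=r\sqrt{\operatorname{tr}\Sigma^{-1}}$.*

*Proof.* The reproducing property gives $|h_i(s)-h_0(s)|\le r$. Let $\varphi$ be the density of $n\sim\mathcal N(0,\Sigma)$. Each $\pi_i(\cdot|s)$ lies below the envelope $\sup_{|v|\le r}\varphi(\cdot-h_0(s)-v)$. With $X_v=v^T\Sigma^{-1}n$, the mass of this envelope is

$$\mathbb E\exp\sup_{|v|\le r}\big(X_v-\tfrac12\mathbb EX_v^2\big)\le\exp\mathbb E\sup_{|v|\le r}X_v\le\exp\big(r\sqrt{\operatorname{tr}\Sigma^{-1}}\big).$$

The first inequality holds for every bounded centered Gaussian process [14]. Take $g$ to be the normalized envelope. ∎

Clipping actions to a compact set preserves (2). Under Assumption 1, any family that matches $J^\star(\epsilon_0,\Delta)$ therefore matches the *global* optimum of the problem in [1], whatever the norm of its central function.

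## III. Stationary Points

The following lemma shows that extra radius lets the tasks move toward a target family at different speeds.

**Lemma 1.** *Let $\boldsymbol\pi\in\mathcal C_\epsilon$ and $\boldsymbol\pi^\star\in\mathcal C_{\epsilon_0}$, and let $u_i:\mathcal S\to[e^{-\Delta},1]$ be measurable. Then $\pi_i'=(1-u_i)\pi_i+u_i\pi_i^\star$ defines a family in $\mathcal C_{\log K_1}$, where*

$$K_1=(1-e^{-\Delta})e^\epsilon+e^{\epsilon_0}.\tag{4}$$

*In particular, $\boldsymbol\pi'\in\mathcal C_\epsilon$ if $\epsilon\ge\epsilon_0+\Delta$.*

*Proof.* Let $g$ and $g^\star$ be the two central policies. Every $\pi_i'$ lies below $(1-e^{-\Delta})e^\epsilon g+e^{\epsilon_0}g^\star$, which has mass $K_1$. Finally, $K_1\le e^\epsilon$ is equivalent to $\epsilon\ge\epsilon_0+\Delta$. ∎

We measure stationarity by the largest directional derivative of $J$ within $\mathcal C_\epsilon$. By (1), this is

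$$G(\boldsymbol\pi)=\sup_{\boldsymbol\pi'\in\mathcal C_\epsilon}\frac1N\sum_i\int\langle\pi_i'-\pi_i,Q_i^{\pi_i}\rangle_s\,\rho_i^{\pi_i}(ds).\tag{5}$$

The gap $G$ is nonnegative and vanishes at local maxima. For a single task, it controls global suboptimality through a mismatch coefficient [15], [16]. Lemma 1 restores this property for many tasks.

**Theorem 1.** *Let $\boldsymbol\pi\in\mathcal C_\epsilon$ and $\boldsymbol\pi^\star\in\mathcal C_{\epsilon_0}$ satisfy $\rho_i^{\pi_i^\star}\le C\rho_i^{\pi_i}$ for all $i$.*

*(a) If their spreads are at most $\Delta$ and $\Delta^\star$, and $\epsilon\ge\epsilon_0+\Delta+\Delta^\star$, then*
$$J(\boldsymbol\pi^\star)-J(\boldsymbol\pi)\le C\,G(\boldsymbol\pi).$$

*(b) With no condition on the spreads, if $\epsilon\ge\epsilon_0$, then*
$$J(\boldsymbol\pi^\star)-J(\boldsymbol\pi)\le C\,G(\boldsymbol\pi)+CHe^{\epsilon_0-\epsilon}.$$

*Proof.* Let $d_i$ and $d_i^\star$ be the densities of the occupancies with respect to a common measure $\nu$. Choose versions for which the assumed inequalities hold everywhere. Put $w_i=d_i^\star/d_i\in[0,C]$, with $0/0=0$, and $B_i(s)=\langle\pi_i^\star-\pi_i,Q_i^{\pi_i}\rangle_s\in[-1,1]$. By (1),

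$$J(\boldsymbol\pi^\star)-J(\boldsymbol\pi)=\frac1N\sum_i\int w_iB_id_i\,d\nu.\tag{6}$$

For (a), let $W=\max_iw_i$. Set $u_i=w_i/W$ where $W>0$, and $u_i=1$ elsewhere. The spread bounds give $u_i\in[e^{-\Delta-\Delta^\star},1]$. Define $b=\frac1N\sum_iu_iB_id_i$, so that (6) equals $\int Wb\,d\nu$.

Consider the family that uses the mixture of Lemma 1 where $b>0$ and uses $\boldsymbol\pi$ elsewhere. It belongs to $\mathcal C_\epsilon$, and substituting it in (5) gives $\int b_+\,d\nu\le G(\boldsymbol\pi)$. Since $0\le W\le C$, part (a) follows.

For (b), take $u_i=\max\{w_i/C,\ e^{\epsilon_0-\epsilon}\}$. Lemma 1 gives $\frac1N\sum_i\int u_iB_id_i\,d\nu\le G(\boldsymbol\pi)$. Now use $|w_i-Cu_i|\le Ce^{\epsilon_0-\epsilon}$ in (6). ∎

**Corollary 1.** *Under Assumption 1, if $\epsilon\ge\epsilon_0+2\Delta$, then every $\boldsymbol\pi\in\mathcal C_\epsilon$ satisfies*

$$J(\boldsymbol\pi)\ge\sup_{\mathcal C_{\epsilon_0}}J-e^{2\Delta}G(\boldsymbol\pi).$$

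*Proof.* For any policies $\pi,\pi'$ and any $j\ne i$, Assumption 1 gives $\rho_i^{\pi'}\le e^\Delta\rho_j^\pi\le e^{2\Delta}\rho_i^\pi$. Apply Theorem 1(a) with $C=e^{2\Delta}$. ∎

Any method that drives $G$ to zero thus acquires a global guarantee. On finite spaces, projected ascent with exact gradients is such a method, because $J$ is smooth and $\mathcal C_\epsilon$ is compact and convex. The factor two cannot be reduced.

**Proposition 2.** *Let $\Delta>0$ and $0\le\epsilon_0\le\epsilon<\epsilon_0+2\Delta$. There are finite episodic tasks with $H=2$ that satisfy Assumption 1, for which $J$ has a local maximum over $\mathcal C_\epsilon$ with value strictly below $\max_{\mathcal C_{\epsilon_0}}J$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Corollary 1 has an analogue for the constraints $\|\pi_i(\cdot|s)-g(\cdot|s)\|\le\epsilon$. Here the norm is any norm in which the action distributions have diameter $D$, such as the RKHS norm of their kernel embeddings. For $u_i\in[e^{-2\Delta},1]$, set $\bar u=2/(1+e^{2\Delta})$ and $g'=(1-\bar u)g+\bar ug^\star$. Then

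$$\pi_i'-g'=(1-u_i)(\pi_i-g)+u_i(\pi_i^\star-g^\star)+(u_i-\bar u)(g^\star-g).$$

Since $|1-\bar u/u_i|\le\tanh\Delta$, the mixture is feasible when $\epsilon\ge\epsilon_0+D\tanh\Delta$, and the same proof applies. We do not claim that this radius is sharp.

## IV. The Computational Threshold

In this section the spaces are finite and the models are given by rational numbers. With direct access to the models, half of the extra radius of Corollary 1 suffices, and Assumption 1 is not needed. Consider the linear program in nonnegative variables $\mu_i(s,a)$ and $z(s,a)$,

$$\begin{aligned}\text{maximize}\quad&\frac1N\sum_{i,s,a}\mu_i(s,a)\,r_i(s,a)\\ \text{subject to}\quad&\sum_a\mu_i(s,a)=p_i^0(s)+\gamma\sum_{s',a'}P_i(s|s',a')\,\mu_i(s',a'),\\ &\mu_i(s,a)\le z(s,a),\qquad\sum_az(s,a)\le e^\epsilon\sum_a\mu_i(s,a),\end{aligned}\tag{7}$$

where the constraints hold for all $i$, $s$ and $a$.

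**Theorem 2.** *Let $e^\epsilon$ be rational and $\epsilon\ge\epsilon_0+\Delta$, and suppose that the set in (3) is nonempty. Solving (7) yields, in polynomial time, a family $\boldsymbol\pi\in\mathcal C_\epsilon$ with $J(\boldsymbol\pi)\ge J^\star(\epsilon_0,\Delta)$.*

*Proof.* The flow equations say that $\mu_i(s,a)=d_i(s)\pi_i(a|s)$, where $d_i$ is the occupancy of $\pi_i$ [17]. The objective is then $J(\boldsymbol\pi)$.

Take a feasible point. At states where $\sum_az(s,a)>0$, set $g(a|s)=z(s,a)/\sum_{a'}z(s,a')$. There $d_i>0$ and $\pi_i\le z/d_i\le e^\epsilon g$. No task visits the other states, so we may use a common action at them. Hence $\boldsymbol\pi\in\mathcal C_\epsilon$.

Conversely, let $\boldsymbol\pi^\star$ belong to the set in (3), with central policy $g^\star$ and occupancies $d_i^\star$. Then $\mu_i=d_i^\star\pi_i^\star$ and $z=e^{\epsilon_0}g^\star\max_jd_j^\star$ are feasible, because $e^{\epsilon_0}\max_jd_j^\star\le e^\epsilon d_i^\star$ for every $i$. ∎

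The program does not need to know $\epsilon_0$ or $\Delta$. It optimizes over a convex set of occupancies that lies between two generally nonconvex ones. The next theorem shows that any smaller radius can lose almost all of the value.

**Theorem 3.** *Fix $\Delta>0$, $0\le\epsilon_0\le\epsilon<\epsilon_0+\Delta$ and $\eta\in(0,1/2)$. For finite episodic tasks, it is NP-hard to distinguish the following cases.*

- *Some family in $\mathcal C_{\epsilon_0}$ of spread at most $\Delta$ has $U_i(\pi_i)\ge1-\eta$ in every task.*
- *Every family in $\mathcal C_\epsilon$ has $J(\boldsymbol\pi)\le\eta$.*

*This holds with $N$, $|\mathcal A|$ and $H$ bounded by constants. With $1-\eta$ and $\eta$ replaced by suitable constants $p_1>p_0$ for the average value, it also holds for $H=2$ under Assumption 1.*

*Proof.* See Appendix B. ∎

Taking $\epsilon=\epsilon_0$ shows that the optimum over $\mathcal C_\epsilon$ is hard to approximate at every fixed radius. Tractability therefore comes from the difference between the radius used and the radius of the benchmark.

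**Remark 2.** An episodic task becomes a discounted one if we append an absorbing state and multiply the rewards of layer $t$ by $\gamma^{H-t}$. Values are multiplied by $\gamma^{H-1}$ and spreads do not change. Proposition 2 and Theorem 3 thus extend to every fixed discount, with their gaps scaled by a constant.

## V. Cross-learning Algorithm for Reinforcement Learning

We now consider unknown episodic tasks. A *rollout* resets one task to a chosen state and runs it to the end of the episode. Each task may use at most $m$ rollouts. The algorithm moves backward through the layers, as in [18], and solves a one-state problem at each state.

### A. The Problem at One State

Suppose that there are $A$ actions, and that task $i$ can draw independent samples in $[0,1]$ with mean $Q_i(a)$. Given a central distribution $g$ and $K\ge1$, the best value available to a task is

$$\begin{aligned}f_K(g,Q)=\max_{\pi\le Kg}\langle\pi,Q\rangle&=\int_0^1\min\{1,K\,g(Q>x)\}\,dx\\&=\min_{\lambda\in[0,1]}\big\{\lambda+K\langle g,(Q-\lambda)_+\rangle\big\}.\end{aligned}\tag{8}$$

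The first identity follows by filling the actions in decreasing order of $Q$. The second follows by choosing $\lambda$ where $Kg(Q>x)$ crosses one [19]. Let $K=e^\epsilon$, let $K_1\le K$ be given by (4), and define

$$F(g)=\frac1N\sum_if_{K_1}(g,Q_i),\qquad F^\star=\max_gF(g).$$

By (8), $F^\star$ is the value of a game in which the center chooses $g$ and each task chooses a threshold $\lambda$.

We estimate the payoffs by the multilevel method of [20], [21]. A *level* $\ell$ has $\Pr(\ell=j)=2^{-j}$ for $1\le j\le L$, and equals zero otherwise. A *probe* of an action in a task draws $2^\ell$ samples. With $\bar Y_j$ the mean of the first $2^j$ samples, it returns the function

$$\hat\phi(\lambda)=(\bar Y_0-\lambda)_++2^\ell\big[(\bar Y_\ell-\lambda)_+-(\bar Y_{\ell-1}-\lambda)_+\big],\tag{9}$$

where the bracket is omitted if $\ell=0$.

### B. Reducing the Dictionary Size

The solution of the game may use too many actions for each task to evaluate. We therefore compress it to a common dictionary of $M$ actions, with $M$ independent of $A$ and $N$. The margin between $K_1$ and $K$ pays for this compression. All parameters are specified in Appendix C.

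**Algorithm 1 (Cross-learning at one state).**

1. Start with $g^1$ uniform on the actions and each $p_i^1$ uniform on a grid $\Lambda\subset[0,1]$.
2. For $k=1,\dots,T$:
   - Draw a level $\ell_k$, common to all probes of this round. If $\sum_{j\le k}2^{\ell_j}>\bar T$, go to Step 3 with an arbitrary $\bar g$.
   - Assign action $a$ to task $I_a=1+((a+I)\bmod N)$, where $I$ is uniform on $\{1,\dots,N\}$.
   - Task $I_a$ probes $a$ and reports $y(a)=K_1\sum_\lambda p_{I_a}^k(\lambda)\hat\phi(\lambda)$.
   - Each task $i$ also probes an action drawn from $g^k$ and forms $z_i(\lambda)=\lambda+K_1\hat\phi(\lambda)$.
   - Update $g^{k+1}\propto g^ke^{\eta y}$ and $p_i^{k+1}\propto p_i^ke^{-\eta z_i}$.
3. Draw $M$ independent actions from $\bar g=\frac1T\sum_kg^k$, and let $\hat g$ be their empirical distribution.
4. Each task estimates its values $\hat Q_i$ on these actions from $n$ samples each. It returns a maximizer $\hat\pi_i$ of $\langle\pi,\hat Q_i\rangle$ subject to $\pi\le K\hat g$.

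**Algorithm 2 (Cross-learning).** For $t=H,\dots,1$, run Algorithm 1 at each state $s$ of layer $t$. A sample of action $a$ in task $i$ is the return of a rollout that starts at $(s,a)$ and then follows the policy $\hat\pi_i$ already built for the later layers.

## VI. Sample Complexity of Cross-learning

### A. Assumptions

The following condition covers both finite and continuous spaces.

**Assumption 2.** Each layer is partitioned into at most $S$ cells and $\mathcal A$ into $A$ cells, all with known representatives. For every task and every measurable $V:\mathcal S\to[0,1]$, the quantity $r_i(s,a)+\int V\,dP_i(\cdot|s,a)$ changes by at most $\delta$ when $s$ and $a$ are replaced by their representatives.

Finite models satisfy this with $\delta=0$. On compact metric spaces it holds for any $\delta>0$, with suitable $S$ and $A$, if rewards are continuous and transitions are continuous in total variation. We run Algorithm 2 on the representatives and extend its policies as constants on each cell.

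### B. Linear Speedup Above the Threshold

**Lemma 2.** *Let $1\le K_1\le K$, $\xi\in(0,1/2]$ and $\theta=\max\{1-K_1/K,\ \xi\}$. Algorithm 1 returns distributions $\hat\pi_i\le K\hat g$ with*

$$\mathbb E\,\frac1N\sum_i\langle\hat\pi_i,Q_i\rangle\ge F^\star-8\xi.$$

*It always uses at most $\widetilde O\big(\xi^{-2}[K^2(1+A/N)+K\theta^{-2}]\big)$ samples from each task, where $\widetilde O$ hides logarithms of $A$, $K$ and $1/\xi$.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Consider episodic tasks that satisfy Assumption 2. Let $\epsilon\ge\epsilon_0+\Delta$ and $\alpha\in(0,1)$, and set*

$$\xi=\frac{\alpha}{8He^\Delta},\qquad\theta=\max\{e^{-\Delta}-e^{\epsilon_0-\epsilon},\ \xi\}.$$

*Algorithm 2 returns $\hat{\boldsymbol\pi}\in\mathcal C_\epsilon$ with $\mathbb EJ(\hat{\boldsymbol\pi})\ge J^\star(\epsilon_0,\Delta)-\alpha-2H\delta$. Each task uses at most*

$$m=\widetilde O\left(\frac{SH^3e^{2\Delta}}{\alpha^2}\left[e^{2\epsilon}\Big(1+\frac AN\Big)+\frac{e^\epsilon}{\theta^2}\right]\right)\tag{10}$$

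*rollouts.*

*Proof.* By (4), $1-K_1/K=e^{-\Delta}-e^{\epsilon_0-\epsilon}$. The count (10) follows from Lemma 2, since there are at most $SH$ cells.

Write $Q_i=Q_i^{\hat\pi_i}$. At a representative state $\bar s$, this function depends only on the policies of later layers. Let $F^\star(\bar s)$ be the optimum of the one-state problem at $\bar s$, and define

$$E(\bar s)=F^\star(\bar s)-\frac1N\sum_i\langle\hat\pi_i,Q_i\rangle_{\bar s}.$$

Applying Lemma 2 conditionally on the later layers gives $\mathbb EE(\bar s)\le8\xi$.

Fix $\boldsymbol\pi^\star$ in the set in (3). Let $d_i^\star$ be its occupancy densities with respect to a common measure $\nu$, and let $D=\max_id_i^\star$. Consider a state $s$ with $D(s)>0$ and representative $\bar s$. Let $\tilde\pi_i$ be the image of $\pi_i^\star(\cdot|s)$ on the representative actions. These distributions still have radius at most $\epsilon_0$.

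The weights $u_i=d_i^\star(s)/D(s)$ lie in $[e^{-\Delta},1]$. By Lemma 1, the mixtures $(1-u_i)\hat\pi_i+u_i\tilde\pi_i$ have radius at most $\log K_1$, so their average value at $\bar s$ is at most $F^\star(\bar s)$. Equivalently,

$$\frac1N\sum_iu_i\langle\tilde\pi_i-\hat\pi_i,Q_i\rangle_{\bar s}\le E(\bar s).$$

Assumption 2 gives $\langle\pi_i^\star-\hat\pi_i,Q_i\rangle_s\le\langle\tilde\pi_i-\hat\pi_i,Q_i\rangle_{\bar s}+2\delta$. Substituting both bounds in (1) yields

$$J(\boldsymbol\pi^\star)-J(\hat{\boldsymbol\pi})\le\int D(s)E(\bar s)\,\nu(ds)+2H\delta.$$

The function $D$ is deterministic, and $\int D\,d\nu\le He^\Delta$. Taking expectations completes the proof. ∎

For fixed $H$, $\Delta$, $\epsilon_0$ and $\epsilon>\epsilon_0+\Delta$, the bound is $\widetilde O(S(1+A/N)/\alpha^2)$. At the threshold itself, it has an additional term $\widetilde O(S/\alpha^4)$ that does not grow polynomially with $A$. In both cases, the cost of searching over actions is divided among the $N$ tasks, although their models may be unrelated apart from the spread of the benchmark.

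### C. No Linear Speedup Below the Threshold

**Theorem 5.** *Fix $\Delta>0$, $\epsilon\ge0$ and an integer $k\ge2$ with $(k-1)\epsilon<\Delta$. There are constants $S,\alpha,c,c'>0$, depending only on these parameters, with the following property. Suppose that*

$$N\ge c'\log A,\qquad1\le m\le c\,A\,N^{-1/k}.$$

*Consider any algorithm that uses at most $m$ rollouts in each task and returns a family $\hat{\boldsymbol\pi}\in\mathcal C_\epsilon$. There are tasks with horizon $k$, $A$ actions and at most $S$ states per layer on which $\mathbb EJ(\hat{\boldsymbol\pi})\le J^\star(0,\Delta)-\alpha$.*

*Proof.* See Appendix D. ∎

The case $k=2$ covers every $\epsilon<\Delta$. For consensus, the theorem applies to every $k$.

To compare the methods, take $N=A$ and let $A$ grow with all other parameters fixed. Separate training needs order $A$ rollouts per task in the worst case, since one rewarded action may be hidden among $A$. Consensus training needs order $A^{1-1/k}$ at horizon $k$. Cross-learning with radius $\Delta$ matches the same benchmark with a number of rollouts that is polylogarithmic in $A$.

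## VII. Conclusions

We have determined how large the likelihood-ratio radius of cross-learning must be to match a benchmark of spread $\Delta$. An extra radius of $\Delta$ makes finite models tractable and, with resets, divides the search over actions among the tasks. When all policies have spread at most $\Delta$, an extra radius of $2\Delta$ removes every inferior stationary point. None of these radii can be reduced in general, where the statistical lower bound is proved for the consensus benchmark.

We have not determined the exact speedup below the threshold. Learning without resets, and sharp thresholds for a norm ball that couples different states, also remain open.

## Appendix A. Proof of Proposition 2

Let $\beta=e^\Delta$, $K=e^\epsilon$, $K_0=e^{\epsilon_0}$ and $p=1/(1+\beta)$. Fix an integer $n\ge\max\{2,K\}$. There are $N=2n$ tasks, split into groups $X$ and $Y$ of size $n$. The actions are also indexed by $\{1,\dots,N\}$.

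From a common initial state, each task moves either to a state $v$ or to a state with no reward. Let $\tau>0$ be small.

- Action $1$ pays $\tau$. It reaches $v$ with probability $\beta p$ in group $X$ and $p$ in group $Y$.
- Any other action reaches $v$ with probability $p$ in group $X$ and $\beta p$ in group $Y$. It pays $(\beta-1)pK/(\beta n)$ in group $X$ and nothing in group $Y$.
- At $v$, task $i$ is paid only for action $i$. The payment is $1/\beta$ in group $X$ and $1$ in group $Y$.

Halving all rewards puts the returns in $[0,1]$; we omit this factor. Both states of the second layer always have occupancy in $[p,\beta p]$, so Assumption 1 holds.

Consider the following family. Every task first plays action $1$. At $v$, the central policy is uniform on $X$. Each task $i\in X$ puts mass $K/n$ on action $i$ and spreads the rest evenly over the other actions in $X$. Tasks in $Y$ follow the central policy. This family belongs to $\mathcal C_\epsilon$ and has $NJ=N\tau+pK$.

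At this family, action $1$ is better than every other initial action by exactly $\tau$ in every task. It remains better at all nearby families. A nearby family in $\mathcal C_\epsilon$, with central policy $g$, therefore satisfies

$$NJ\le N\tau+p\sum_i\pi_i(i|v)\le N\tau+pK\sum_ig(i|v)=N\tau+pK.$$

Our family is thus a local maximum.

Now let every task play action $2$ first. At $v$, exchange the roles of $X$ and $Y$ and use $K_0$ in place of $K$. This family belongs to $\mathcal C_{\epsilon_0}$ and has

$$NJ=pK+p(\beta K_0-K/\beta).$$

Since $K<\beta^2K_0$, this exceeds $N\tau+pK$ for small $\tau$. ∎

## Appendix B. Proof of Theorem 3

We use the hardness of Label Cover [22], [23]. An instance is a bipartite multigraph with a map $\sigma_e:\mathbb Z_q\to\mathbb Z_q$ on each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $\sigma_e(\lambda(u))=\lambda(v)$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish *satisfiable* instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges.

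Choose rational numbers $\beta\in(1,e^\Delta]$, $K_0\in[1,e^{\epsilon_0}]$ and $K\ge e^\epsilon$ with $K<\beta K_0$. Then choose $\delta>0$ such that

$$K+(\beta-1)K^2\delta<\beta K_0.$$

Let $p=1/(1+\beta)$ and $n=\max\{2,\lceil K_0\rceil\}$. The action set is $\Gamma=\mathbb Z_q\times\mathbb Z_n$, and $a'$ denotes the first coordinate of $a\in\Gamma$. Define

$$p_0=\frac{p\,[K+(\beta-1)K^2\delta]}{qn}\ <\ p_1=\frac{p\beta K_0}{qn}.$$

**A two-step test.** The test has a secret $y\in\Gamma$. It starts at the left endpoint $u$ of a uniformly random edge. After action $a$, it draws a uniformly random edge $e=(u,v)$ at $u$. It moves to $v$ with probability $\beta p$ if $\sigma_e(a')=y'$, and with probability $p$ otherwise. With the remaining probability it moves to a failure state. At $v$, the test succeeds if the action equals $y$.

For all secrets and policies, the occupancy of $v$ lies between $p$ and $\beta p$ times the fraction of edges at $v$. The occupancy of the failure state lies in $[p,\beta p]$.

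Suppose that $\lambda$ satisfies every edge. At $u$, play $(\lambda(u),0)$. At $v$, take the central policy to be uniform on $\{\lambda(v)\}\times\mathbb Z_n$. If $y'=\lambda(v)$, put mass $K_0/n$ on $y$ and spread the rest evenly over the other actions in that set. Otherwise follow the central policy. These policies have radius at most $\epsilon_0$, and their success probability averaged over $y$ is $p_1$.

Suppose instead that no labeling satisfies more than a fraction $\delta$ of the edges. Fix a central policy $g$. Any policy $\pi\le Kg$ succeeds on secret $y$ with probability at most

$$f(y)=\min\Big\{1,\ p\,\mathbb E_e\big[Kg(y|v)+(\beta-1)K^2\,g(\{a:\sigma_e(a')=y'\}|u)\,g(y|v)\big]\Big\}.$$

Summed over $y$ and averaged over $e$, the product of the two factors $g$ is the expected fraction of edges satisfied by labels drawn independently from $g$. This is at most $\delta$. Hence

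$$\frac1{|\Gamma|}\sum_yf(y)\le p_0.\tag{11}$$

Taking one task for each secret, with reward one on success, proves the statement for $H=2$.

**Amplification.** Let $\zeta=(p_1-p_0)/4$, and let $L$ and $Z$ be integers to be chosen. There is one task for each $x\in\Gamma^Z$.

An episode has $L$ rounds. Each round draws $(j,c)$ uniformly from $\{1,\dots,Z\}\times\Gamma$ and runs the test with secret $x_j+c$. The state records the round $t$, the number $l$ of earlier successes, the pair $(j,c)$ and the state of the test. A final step pays one if the number of successes is at least $L(p_0+2\zeta)$. The horizon is $2L+1$, and the construction has polynomial size.

In the satisfiable case, use the policies above in every round. In every task the secret is uniform, so the rounds succeed independently with probability $p_1=p_0+4\zeta$. By Hoeffding's inequality, every task has value at least $1-e^{-8\zeta^2L}$.

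The law of $(l,j,c)$ in each round is the same in all tasks, as is the law of the final count. The occupancies therefore differ only at the second step of a test, and there by a factor of at most $\beta$. The spread is at most $\Delta$.

In the other case, fix a family in $\mathcal C_\epsilon$. Its central policy defines a function $f_{t,l,j,c}$ satisfying (11) for each copy of the test. Given $(t,l)$, task $x$ succeeds in round $t$ with probability at most

$$\frac1Z\sum_{j=1}^Z\ \frac1{|\Gamma|}\sum_cf_{t,l,j,c}(x_j+c).$$

For uniform $x$, this is an average of $Z$ independent variables in $[0,1]$, each with mean at most $p_0$. There are at most $L^2$ pairs $(t,l)$. Outside a fraction $L^2e^{-2\zeta^2Z}$ of the tasks, all these success probabilities are therefore at most $p_0+\zeta$.

In each remaining task, the number of successes is stochastically dominated by a binomial variable with parameters $L$ and $p_0+\zeta$. Consequently,

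$$J(\boldsymbol\pi)\le L^2e^{-2\zeta^2Z}+e^{-2\zeta^2L}.$$

Choose $L$ and then $Z$ so that each term is at most $\eta/2$. Neither choice depends on the Label Cover instance. ∎

## Appendix C. Proof of Lemma 2

Let $\Lambda$ consist of the multiples of $1/\lceil1/\xi\rceil$ in $[0,1]$, and let $n_0=A+|\Lambda|$. Set

$$\begin{gathered}L=\lceil2\log_2(K/\xi)\rceil,\qquad\sigma^2=2+L\log(2eA),\qquad R=2K\sigma,\\ T=\lceil25R^2\xi^{-2}\log n_0\rceil,\qquad\eta=R^{-1}\sqrt{T^{-1}\log n_0},\\ \bar T=2T(L+1)+2^L\log(1/\xi),\\ M=\lceil2K\theta^{-2}\log(1/\xi)\rceil,\qquad n=\lceil\xi^{-2}\log(2M)\rceil.\end{gathered}$$

Each task uses at most $(1+\lceil A/N\rceil)\bar T+Mn$ samples, which is the claimed bound.

The variables $X_k=2^{\ell_k-L}$ lie in $[0,1]$, so $\mathbb Ee^{X_k}\le e^{2\mathbb EX_k}$. Since $\mathbb E2^{\ell_k}\le L+1$, Markov's inequality shows that Step 2 is interrupted with probability at most $\xi$. We analyze the uninterrupted procedure and subtract $\xi$ for this event.

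**Probes.** For task $i$ and action $a$, the expectation of (9) telescopes to $\phi_{ia}(\lambda)=\mathbb E(\bar Y_L-\lambda)_+$. Jensen's inequality and the variance bound for $\bar Y_L$ give

$$0\le\phi_{ia}(\lambda)-(Q_i(a)-\lambda)_+\le2^{-L/2}\le\xi/K.\tag{12}$$

Also $\sup_\lambda|\hat\phi(\lambda)|\le1+|W|$, where $W$ is the difference between the sums of the two halves of the samples, and $W=0$ at level zero. Given $\ell=j\ge1$, Hoeffding's inequality gives $\Pr(|W|>x)\le2e^{-2x^2/2^j}$.

For at most $A$ probes at this level, a union bound and integration give $\mathbb E\max W^2\le2^{j-1}\log(2eA)$. Averaging over $j$ shows that $\mathbb E\max\sup_\lambda|\hat\phi|^2\le\sigma^2$. In every round, therefore,

$$\mathbb E\|y\|_\infty^2\le R^2,\qquad\mathbb E\|z_i\|_\infty^2\le R^2.$$

**Regret.** For arbitrary loss vectors $z^k$ of dimension at most $n_0$, the exponential weights $p^k$ satisfy [24]

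$$\sum_k\langle z^k,p^k-p\rangle\le\frac{\log n_0}\eta+\frac\eta2\sum_k\|z^k\|_\infty^2\tag{13}$$

for every distribution $p$. Let $\bar z^k$ be the mean of $z^k$ given the past. Following [25], let $\tilde p^k$ be the exponential weights for the losses $\bar z^k-z^k$. Then

$$\langle\bar z^k,p^k-p\rangle=\langle z^k,p^k-p\rangle+\langle\bar z^k-z^k,\tilde p^k-p\rangle+\langle\bar z^k-z^k,p^k-\tilde p^k\rangle.$$

The last term has mean zero and does not involve $p$. Apply (13) to the other two, using $\mathbb E\|\bar z^k-z^k\|_\infty^2\le4R^2$. This gives

$$\mathbb E\max_p\frac1T\sum_k\langle\bar z^k,p^k-p\rangle\le5R\sqrt{T^{-1}\log n_0}\le\xi.\tag{14}$$

The bound applies to each task, and to the center with losses $-y$.

**The game.** Define

$$\Phi(g,p)=\frac1N\sum_i\sum_{\lambda\in\Lambda}p_i(\lambda)\Big[\lambda+K_1\sum_ag(a)\phi_{ia}(\lambda)\Big].$$

Each $I_a$ is uniform on the tasks, so $y$ is an unbiased estimate of the center's payoff vector, up to an additive constant. Likewise, $z_i$ is an unbiased estimate of the loss vector of task $i$.

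Let $g^\star$ maximize $F$. By (8) and (12), $\Phi(g^\star,p)\ge F^\star$ for every $p$. Using (14), first for the center and then for the tasks, we obtain

$$F^\star\le\mathbb E\,\frac1T\sum_k\Phi(g^k,p^k)+\xi\le\mathbb E\min_p\Phi(\bar g,p)+2\xi\le\mathbb EF(\bar g)+4\xi.$$

For the last inequality, round the optimal thresholds in (8) up to the grid and use (12). Including the possible interruption, $\mathbb EF(\bar g)\ge F^\star-5\xi$.

**The dictionary.** Let $\psi(t)=\mathbb E\min\{1,KB/M\}$, where $B$ is binomial with parameters $M$ and $t$. This is the Bernstein polynomial of $\min\{1,Kt\}$. It is therefore concave and nondecreasing, with $\psi(0)=0$. We claim that $\psi(1/K_1)\ge1-\xi$.

If $\theta=1-K_1/K$, the Chernoff bound at $t=1/K_1$ gives

$$\Pr(B<M/K)\le e^{-\theta^2M/(2K_1)}\le\xi.$$

If $\theta=\xi$, then $M\ge K/\xi^2$, and the variance of $B$ at $t=1/K$ gives

$$\psi(1/K_1)\ge\psi(1/K)\ge1-\sqrt{K/M}\ge1-\xi.$$

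This proves the claim. Concavity and monotonicity now imply $\psi(t)\ge(1-\xi)\min\{1,K_1t\}$. By the integral formula in (8),

$$\mathbb E[f_K(\hat g,Q_i)\mid\bar g]=\int_0^1\psi(\bar g(Q_i>x))\,dx\ge f_{K_1}(\bar g,Q_i)-\xi.$$

Finally, the expected maximum of $|\hat Q_i-Q_i|$ on the dictionary is at most $\sqrt{\log(2M)/(2n)}\le\xi$. Step 4 thus loses at most $2\xi$ in expectation. The total loss is at most $8\xi$. ∎

## Appendix D. Proof of Theorem 5

The construction hides a sequence of actions behind a sum that changes from task to task. It is in the spirit of the combination locks used for adversarial transitions [26].

Let $\beta=e^\Delta$, $K=e^\epsilon$ and $\zeta=(\beta-K^{k-1})/4>0$. Choose an integer $q\ge2$ with $\beta K^k/q\le\zeta$, and put $Z=q+\beta-1$.

**The tasks.** The first layer has one state, and each later layer is a copy of $\mathbb Z_q$. A task is specified by a table $x_{t,a}\in\mathbb Z_q$, indexed by layers and actions.

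- In the first layer, action $a$ leads to $s$ with probability $(1+(\beta-1)\mathbf 1\{s=x_{1,a}\})/Z$.
- In layers $1<t<k$, it leads from $s$ to $s+x_{t,a}$.
- In layer $k$, it pays $\mathbf 1\{s+x_{k,a}=0\}$. There are no other rewards.

Draw a hidden sequence $w$ uniformly from $\{1,\dots,A\}^k$. Given $w$, draw the $N$ tables independently and uniformly subject to $\sum_tx_{t,w_t}=0$.

The consensus policy that plays $w_t$ in layer $t$ has value $\beta/Z$ in every task. All its occupancies after the first layer belong to $\{1/Z,\beta/Z\}$. Hence $J^\star(0,\Delta)\ge\beta/Z$.

**Value near a central policy.** Let $b_0(g,x)$ be the value of a policy $g$ when the second state is drawn uniformly. Let $b_1(g,x)$ be its value when the second state is set to $x_{1,a_1}$, where $a_1$ is its first action. Bounding the probability of each path shows that every $\pi\le Kg$ satisfies

$$Z\,U_x(\pi)\le\Psi(g,x):=qK^{k-1}b_0(g,x)+\beta K^kb_1(g,x).\tag{15}$$

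We compute the mean of $\Psi$ for fixed $g$ and $w$. The entries in layers $2,\dots,k$ are independent and uniform, so $\mathbb Eb_0=1/q$.

Let $\bar g_t$ be the average of $g(\cdot|s)$ over the states of layer $t$, and put $\chi_w(g)=\prod_t\bar g_t(w_t)$. Expand $b_1$ as a sum over action sequences $a$. If $a\ne w$, the $k$ entries $x_{t,a_t}$ are independent and uniform, so the corresponding term has mean $q^{-1}\prod_t\bar g_t(a_t)$. If $a=w$, the first $k-1$ entries are independent and uniform, and the term has mean $\chi_w(g)$. Therefore

$$\mathbb E\Psi(g,x)\le K^{k-1}+\zeta+\beta K^k\chi_w(g).\tag{16}$$

The function $\Psi$ takes values in $[0,(q+\beta)K^k]$ and is affine in each $g(\cdot|s)$ separately. The largest excess of its average over the $N$ tables above its mean is thus attained at one of at most $A^{qk}$ deterministic policies. By Hoeffding's maximal inequality, the expectation of this excess is at most

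$$(q+\beta)K^k\sqrt{\frac{qk\log A}{2N}}\le\zeta,$$

provided that $c'$ is large enough.

Let $\hat g$ be the normalized pointwise maximum of the returned policies. It is a valid central policy for them. Combining (15) and (16) gives

$$Z\,\mathbb EJ(\hat{\boldsymbol\pi})\le K^{k-1}+2\zeta+\beta K^k\,\mathbb E\chi_w(\hat g).\tag{17}$$

**Information about the hidden sequence.** Give the algorithm the entry $x_{t,a}$ whenever it plays $a$ in layer $t$ of a task. It then sees at most $m$ entries in each layer of each task.

Compare this with an experiment in which all table entries are independent and uniform. Any set of entries that omits at least one of the $k$ entries $x_{t,w_t}$ in each task has the same law in both experiments. Revealing entries as they are requested, we can couple the experiments until all $k$ of them have been requested in a single task.

In the second experiment, the whole transcript is independent of $w$. The coupling therefore fails with probability at most $N(m/A)^k$, and in that experiment $\mathbb E\chi_w(\hat g)=A^{-k}$. In the original experiment it follows that

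$$\mathbb E\chi_w(\hat g)\le A^{-k}+N(m/A)^k\le2c^k.$$

Choose $c$ so that $2\beta K^kc^k\le\zeta$. Then (17) gives $Z\,\mathbb EJ(\hat{\boldsymbol\pi})\le\beta-\zeta$. Some realization of the tasks satisfies the same bound. This proves the theorem with $S=q$ and $\alpha=\zeta/Z$. ∎
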